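\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proc}[thm]{Procedure}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{subr}[thm]{Subroutine}
\newtheorem*{rem}{Remark}
\newenvironment{block}
  {\begin{list}{}{\leftmargin1.5em\topsep0pt\itemsep0pt\parsep0pt}}
  {\end{list}}

\newcommand{\e}{\varepsilon}
\newcommand{\wi}{\subseteq}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\DeclareMathOperator{\tasks}{tasks}
\DeclareMathOperator{\cnt}{count}
\DeclareMathOperator{\spc}{space}
\DeclareMathOperator{\reach}{reach}

\begin{document}

\begin{center}
\textbf{\Large A Short Proof of the Fixed-Window Reallocation Bound\\[.2em] for One Processor}
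\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Keywords}

Online scheduling, reallocation, unit tasks, Hall's condition

\section*{Abstract}

In this paper we give a short proof of the main theorem of Lim, Gilbert and Lim (2015), which concerns unit tasks on a single processor whose time windows all have the same length. Suppose that the tasks in the system would still fit if lengthened by a factor of $1+\e$. Then any feasible insertion into any valid schedule can be served, without knowing $\e$, by rescheduling $O(\frac1\e\log\frac1\e)$ tasks as $\e\to0$. Our allocator takes a small set of tasks out of the schedule and puts them back greedily, and a Hall-type condition shows that they fit. It meets the original time bounds. Its explicit bound on the number of rescheduled tasks is at most the original one for every $\e>0$, and is asymptotically half of it.

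\section{Introduction}

Admitting a new task to a schedule may force earlier tasks to move, and each move may force others. When the tasks have some slack, one hopes that a few moves are enough however large the schedule is. Lim, Gilbert and Lim (2015) \cite{LGL} proved this for unit tasks with windows of equal length on one processor.

Their proof is long, largely because it specifies every move and checks that the moves do not interfere with each other. We specify only which tasks are allowed to move. Correctness then comes down to a count inside a single interval.

\section{The fixed-window reallocation problem}

There is one processor. Every task has length $1$ and a window of length $c\ge1$, where $c$ is the same for all tasks and the endpoints are arbitrary reals. A \textbf{solution} gives each task a unit interval within its window, with no two overlapping. A set of tasks is \textbf{feasible} iff it has a solution, and \textbf{$\e$-slack} iff it has one when every task length is changed to $1+\e$.

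Tasks are inserted and deleted online. An allocator must maintain a solution and accept every insertion that leaves the set feasible. Each old task that it moves counts as one \textbf{reallocation}. Slack is assumed only before the insertion, so the new set may have none.

\section{Main results}

We give an allocator SA for this problem that is not told $\e$ (Theorem~\ref{main}). Starting from any solution for an $\e$-slack set of $n$ tasks, it serves any feasible insertion with at most
\[
R(\e)=2\left(\ceil{\left(\tfrac2\e+\tfrac32\right)\ln\left(\tfrac4\e+2\right)}+\ceil{\tfrac6\e}+\ceil{\tfrac8\e}-1\right)
\]
reallocations, in $O(R(\e)\log n+\log^2n)$ time. Deletions and infeasible insertions take $O(\log n)$ time and move nothing. These are the guarantees stated for the allocator FA in \cite{LGL}, with $R(\e)$ in place of
\[
R_0(\e)=\max\left(2\log_{1+\e/2}\left(\tfrac{14}{\e^2}\right)+\tfrac{34}\e+6,\ 14\right).
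\]
We have $R(\e)\le R_0(\e)$ for every $\e>0$, and $R(\e)\sim\frac4\e\ln\frac1\e\sim\frac12R_0(\e)$ as $\e\to0$. For completeness we also prove the $\Omega(\frac1\e\log\frac1\e)$ lower bound of \cite{LGL}, which applies to allocators that must work from an arbitrary solution (Theorem~\ref{lower}).

\section{Related work}

\subsection{Reallocation with slack}

Bender et al.\ (2013) \cite{BFFFG} studied unit tasks with integer windows of varying lengths. Assuming a large constant slack, they obtained $O(\log^*n)$ reallocations per request. Lim et al.\ (2015) \cite{LGL} handled arbitrarily small slack for equal windows on one processor. Theirs is the only earlier proof of that theorem that we know of.

Several ingredients below are theirs: growing an interval by jumps and pushes, bounding the jumps by comparing geometric growth with an additive limit of $2c$, binary search for a short stretch with a unit of empty space, the feasibility test, the use of augmented trees, and the hard instance. What is new here is the argument through overloaded intervals, together with a rule for choosing between jumps and pushes that does not involve $\e$.

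\subsection{Greedy scheduling and matching}

Lemma~\ref{fit} is a condition in the manner of Hall (1935) \cite{Hall}, and we prove it by the classical argument for earliest-deadline scheduling. Close relatives are the greedy matching of Glover (1967) \cite{Glover} and the scheduling of unit tasks around forbidden regions by Garey et al.\ (1981) \cite{GJST}. That slack gives expansion, and hence short augmenting paths, is also familiar in online matching; see for example Krishnaswamy et al.\ (2022) \cite[Lemma 3.3]{KLS}. Our proofs do not invoke any result of these papers.

\section{Summary}

On an insertion, SA releases some tasks and reschedules them greedily, together with the new task, around the tasks that stay. This can fail only if some interval $H$ contains the windows of more released tasks than it has room for.

To rule out every such $H$, a sweep grows an interval from the new window until it holds enough empty space. It grows either by a jump, which takes in the windows of the tasks already inside, or by a push, which takes in the next slot on one side. The sweep releases tasks so that only a push can take it past the ends of $H$ towards that space. We sweep twice, pushing right and then left. The pushes then cover all of $H$, so every task that overlaps $H$ is released, and a lack of room in $H$ would make the insertion infeasible.

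This removes the need for several parts of FA: the separate procedures for large and small windows, the guessing of $\e$, the choice of a position for the new task, and the sorting, packing and cascading phases.

\section{Data structures}\label{ds}

Arithmetic and comparisons on reals take constant time. We keep two balanced search trees. Every field of a node is computable from its children in constant time, so updates and the queries below take $O(\log n)$ time.

The \textbf{window tree} holds the windows in order. Each node stores the size of its subtree, and the maximum and minimum there of (window start $-$ rank within the subtree). This gives the maximum and minimum of (start $-$ rank) over any range of ranks.

The \textbf{slot tree} holds the allocated slots in order. Each node stores, for its subtree, the number of slots, the first and last slots, the largest gap between consecutive slots, and the tasks with the earliest and latest windows. For the slots within a given interval, this gives their number, their median and their extreme windows. It also finds the slots next to a given time, and the first later gap of length at least $1$.

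\section{Definitions}

Intervals are closed, $|X|$ is the length of $X$, and a \textbf{slot} is a unit interval. Two intervals \textbf{overlap} iff their interiors meet, and a slot \textbf{crosses} a point iff the point is in its interior. Say that $X$ \textbf{protrudes} from $Y$ on the left iff it starts before $Y$, and on the right iff it ends after $Y$.

An \textbf{insert state} consists of old tasks $1,\dots,n$ with windows $W[i]$, a solution giving them the \textbf{old slots} $S[i]$, and a new task $0$ with window $W[0]$. Call it \textbf{feasible} iff the set of all $n+1$ tasks is feasible, and \textbf{$\e$-slack} iff the set of old tasks is $\e$-slack. For any interval $V$:
\begin{itemize}
\item Let $\tasks(V)$ be the set of old tasks $i$ with $S[i]\wi V$, and let $\cnt(V)$ be its size.
\item Let $\spc(V)$ be the total length of the part of $V$ that no old slot covers.
\item Let $\reach(V)$ be the smallest interval containing $V$ and the windows of all tasks in $\tasks(V)$.
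\end{itemize}

Take any set $Q$ of tasks with $0\in Q$, thought of as the released tasks. Call a slot \textbf{free} iff it overlaps no $S[i]$ with $i\notin Q$. Call an interval $H$ \textbf{overloaded} for $Q$ iff the number of tasks in $Q$ with windows within $H$ exceeds the largest number of non-overlapping free slots within $H$.

\section{Fixed window length}

\subsection{Preliminaries}

We first show that overloaded intervals are the only obstacle to rescheduling $Q$, and then describe them.

\begin{proc}[Fit]
Given $Q$, list its tasks in order of their window starts $w_1\le\dots\le w_q$, and set $x_0=-\infty$. For $k$ from $1$ to $q$, give the $k$-th task the earliest free slot $[x_k,x_k+1]$ with $x_k\ge\max(w_k,x_{k-1}+1)$. Tasks outside $Q$ keep their slots.
\end{proc}

\begin{lem}[Fit's properties]\label{fit}
If no interval is overloaded for $Q$, then Fit$(Q)$ produces a solution for all $n+1$ tasks.
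\end{lem}

\begin{proof}
We need only show that $x_j+1\le w_j+c$ for each $j$. Let $i\le j$ be the largest index with $w_i\ge x_{i-1}+1$. The interval $[w_i,w_j+c]$ contains the windows of at least $j-i+1$ tasks in $Q$, so it contains non-overlapping free slots with starts $y_i<\dots<y_j$. By the choice of $i$ we have $x_i\le y_i$. For $i<k\le j$, induction gives $\max(w_k,x_{k-1}+1)=x_{k-1}+1\le y_{k-1}+1\le y_k$, and hence $x_k\le y_k$. Therefore $x_j+1\le y_j+1\le w_j+c$.
\end{proof}

\begin{lem}[Feasibility Test]\label{test}
Take any insert state. Let $a_1\le\dots\le a_{n+1}$ be its window starts, with the new one at rank $r$. Then the state is feasible iff $\max_{i\le r}(a_i-i)-\min_{j\ge r}(a_j-j)\le c-1$.
\end{lem}

\begin{proof}
The inequalities $a_j+c-a_i\ge j-i+1$ for $i\le j$ are clearly necessary. They are sufficient by Lemma~\ref{fit}, with $Q$ the set of all tasks. Those with $r\notin[i,j]$ hold because the old tasks have a solution, and the others are the stated condition.
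\end{proof}

\begin{lem}[Overload]\label{over}
Take any feasible insert state, any set of tasks $Q\ni0$, and any interval $H$ that is overloaded for $Q$. Then:
\begin{itemize}
\item[(a)] $H$ contains $W[0]$ and the window of every task in $Q\cap\tasks(H)$.
\item[(b)] $H$ contains no interval $B$ with $\spc(B)\ge1$ and $\tasks(B)\wi Q$.
\item[(c)] $H$ overlaps $S[i]$ for some $i\notin Q$.
\end{itemize}
\end{lem}

\begin{proof}
Let $k$ be the size of $Q\cap\tasks(H)$. The old slots of these $k$ tasks are free, so $H$ contains the windows of more than $k$ tasks in $Q$. The only candidates are these $k$ tasks and task $0$. This proves (a), and shows that $H$ does not contain $k+1$ non-overlapping free slots.

Suppose that (b) fails. Trim from $B$ the old slots that cross its ends. What remains is an interval of length $\cnt(B)+\spc(B)\ge\cnt(B)+1$ that overlaps no old slots except those of $\tasks(B)$. Replacing these by $\cnt(B)+1$ slots in that interval turns our $k$ free slots into $k+1$, which is impossible.

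If (c) fails, then every slot within $H$ is free. By (a), any solution for all $n+1$ tasks then supplies $k+1$ non-overlapping free slots within $H$, which is again impossible.
\end{proof}

\subsection{Lower bound}

The statement and the instance in this subsection are from \cite{LGL}. Nothing later depends on them.

\begin{thm}[Lower Bound]\label{lower}
For every $\e\in(0,1)$ and window length $c\ge1+\frac1\e$, some feasible $\e$-slack insert state requires at least $\floor{\log_{1+\e}\frac1\e}$ reallocations.
\end{thm}

\begin{proof}
Let $\gamma=1+\e$ and $n=\floor{\frac{c-1}\e}$. Let $W[i]$ end at $\max(c,i\gamma)$ for $0\le i\le n$, and let $S[i]=[i-1,i]$ for $i\ge1$. For $i\ge1$, the window $W[i]$ starts no later than $i-1$, since $i\e\le c-1$. It ends no earlier than $i+1$, since $i\le c-1$ or $i\e\ge1$. So it contains $[i-1,i]$, $[i,i+1]$ and $[(i-1)\gamma,i\gamma]$. As $[0,1]\wi W[0]$, we have a feasible $\e$-slack insert state.

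Take any solution for all the tasks and any $t\in[c,\frac{c-1}\e]$. No window starts before $0$, so one of the tasks $0,\dots,\floor t$ ends after $t$. It is an old task since $t\ge c$, it has moved since its old slot ends by $t$, and its window ends by $\gamma t$. Thus some reallocated task ends in $(t,\gamma t]$. Apply this with $t=c\gamma^j$ for $0\le j<\floor{\log_\gamma\frac1\e}$, which is allowed because $t\le\frac c{\e\gamma}\le\frac{c-1}\e$. These intervals $(t,\gamma t]$ are disjoint, so the tasks are distinct.
\end{proof}

\subsection{Single-processor fixed-window allocator}

SA chooses the tasks to release with Sweep (Subroutine~\ref{sweep}), which reads the insert state without changing it.

\begin{algo}[SA]\leavevmode
\begin{block}
\item \textbf{Procedure Insert:}
\begin{block}
\item If the test of Lemma~\ref{test} fails, return \textit{Failure}.
\item Set $Q=\{0\}\cup\text{Sweep(left)}\cup\text{Sweep(right)}$.
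\item Run Fit$(Q)$ and return \textit{Success}.
\end{block}
\item \textbf{Procedure Delete:}
\begin{block}
\item Remove the task from both trees.
\end{block}
\end{block}
\end{algo}

\begin{thm}[SA's properties]\label{main}
Take any solution for $n$ unit tasks on one processor, where all windows, including any inserted one, have the same length. Then:
\begin{itemize}
\item On a feasible insertion, SA produces a solution for the new set of tasks. If the old set is $\e$-slack with $\e>0$, it makes at most $R(\e)$ reallocations and takes $O(R(\e)\log n+\log^2n)$ time.
\item SA rejects an infeasible insertion, or performs a deletion, in $O(\log n)$ time with no reallocations.
\end{itemize}
\end{thm}

\begin{proof}
The second claim follows from Lemma~\ref{test} and Section~\ref{ds}. So take a feasible insertion, and suppose that some $H$ is overloaded for $Q$. Property~1 of Lemma~\ref{sweepprop} below gives intervals $P_l,P_r\supseteq W[0]$ with $\tasks(P_l)\cup\tasks(P_r)\wi Q$, such that $P_l\cup P_r$ contains $H$ and no old slot crosses the left end of $P_l$ or the right end of $P_r$. Any old slot that overlaps $H$ therefore lies between these two ends. It is within $P_l$ if it starts before $W[0]$, since $c\ge1$, and it is within $P_r$ otherwise. So its task is in $Q$, contradicting Lemma~\ref{over}(c). Hence Fit produces a solution by Lemma~\ref{fit}.

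Only tasks in $Q$ move, and by Property~2 of Lemma~\ref{sweepprop} at most $R(\e)$ of them are old. That property also bounds the time for the sweeps. To run Fit, sort $Q$ and remove its slots from the slot tree. The earliest free slot from a given time starts either at that time or at the first later gap of length at least $1$, so each task is placed in $O(\log n)$ time.
\end{proof}

\begin{subr}[Sweep]\label{sweep}
We state Sweep(right). Sweep(left) is its mirror image.
\begin{block}
\item Set $V=W[0]$ and $P=\varnothing$.
\item // Grow $V$ //
\item Repeat the first of the following that applies, until neither does:
\begin{block}
\item \textbf{Jump}, if $|\reach(V)|-|V|>|V|-\cnt(V)$:
\begin{block}
\item Record $V$, and set $V=\reach(V)$.
\end{block}
\item \textbf{Push}, if $\spc(V)<1$:
\begin{block}
\item Extend $V$ rightwards to the next right end of an old slot, or by $1$ if there is none. Set $P=V$.
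\end{block}
\end{block}
\item // Find a unit of space among few slots //
\item Set $B=V$.
\item While $\spc(B)\ge2$ and $\cnt(B)\ge1$:
\begin{block}
\item Cut $B$ at the midpoint of a median old slot within it, and keep a part with at least half the space.
\end{block}
\item // Choose the tasks to release //
\item Set $A=\tasks(P)\cup\tasks(B)$.
\item For each recorded $U$, and each side on which both $\reach(U)$ and $B$ protrude from $U$:
\begin{block}
\item Add to $A$ one task in $\tasks(U)$ whose window gives the end of $\reach(U)$ on that side.
\end{block}
\item Return $A$.
\end{block}
\end{subr}

\begin{lem}[Sweep's properties]\label{sweepprop}
Take any feasible insert state and $dir\in\{\text{left},\text{right}\}$. Then Sweep$(dir)$ terminates, and the final $A$ and $P$ have the following properties:
\begin{enumerate}
\item If $H$ is overloaded for some $Q\supseteq A\cup\{0\}$, then $P$ contains $W[0]$ and protrudes from $H$ on side $dir$. Also, $\tasks(P)\wi Q$, and no old slot crosses the end of $P$ on that side.
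\item If the state is $\e$-slack with $\e>0$, then $A$ has at most $\frac12R(\e)$ tasks and is found in $O(R(\e)\log n+\log^2n)$ time.
\end{enumerate}
\end{lem}

\begin{proof}
The interval $V$ only grows. Each jump moves one of its ends to a new window end. Each push either raises $\cnt(V)$ by exactly $1$, or leaves it unchanged and makes $\spc(V)\ge1$, after which there are no more pushes. Each cut at least halves $\cnt(B)$ and keeps $\spc(B)\ge1$. So Sweep terminates with $\spc(B)\ge1$.

\medskip\noindent\textbf{Property 1.}
By Lemma~\ref{over}(b), $B$ protrudes from $H$ on some side. By Lemma~\ref{over}(a), $V$ is initially within $H$, and at the end it contains $B$. Consider the step at which $V$ first protrudes from $H$ on that side.

Suppose that this step is a jump from $U$. On that side, $\reach(U)$ and $B$ protrude from $H$ while $U$ does not. So $A$ contains a task $i$ with $S[i]\wi U$ whose window protrudes from $H$ on that side. Its slot does not protrude from $H$ on that side, since $S[i]\wi U$. Nor does it protrude on the other side, since $S[i]\wi W[i]$ and $|W[i]|=c\le|H|$. Thus $i\in Q\cap\tasks(H)$ but $W[i]\not\wi H$, contradicting Lemma~\ref{over}(a).

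Therefore the step is a push, the side is $dir$, and $P$ protrudes from $H$ there from that step on. The other claims hold by construction.

\medskip\noindent\textbf{Property 2.}
Write $N=\cnt(V)$, $d=|V|-N\ge0$ and $g=|\reach(V)|-|V|$, so that Sweep jumps iff $g>d$. Then
\[
\e N\le g+d,\qquad g<2c,\qquad d<\spc(V)+2.
\]
The first inequality holds because $\reach(V)$ has length $N+d+g$ and contains the windows of $N$ old tasks, which are $\e$-slack. The second holds because these windows overlap $V$. The third holds because at most two old slots cross the ends of $V$.

\smallskip\noindent\underline{Jumps.}
Let $K=1+\frac2\e$. At a jump, $\e N<2g$ and $d<g$, so $|V|=N+d<Kg$. Thus a jump multiplies $|V|$ by more than $1+\frac1K$, and can occur only when $|V|<2Kc$. Initially $|V|=c$, and $\ln(1+\frac1K)\ge1/(K+\frac12)$. So the number of jumps is at most $J=\ceil{(K+\frac12)\ln(2K)}$.

\smallskip\noindent\underline{Pushes.}
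Whenever Sweep does not jump, we have $\e N\le2d$, and hence
\begin{equation}\label{sparse}
\e\cnt(V)<2\spc(V)+4.
\end{equation}
So $\cnt(V)<\frac6\e$ before every push. Hence both $\cnt(P)$ and the number of pushes are at most $\ceil{\frac6\e}$.

\smallskip\noindent\underline{Cuts.}
The initial $B$ satisfies \eqref{sparse} in place of $V$. A cut preserves this, since it keeps at most half the count and at least half the space. The final $B$ has $\spc(B)<2$ or $\cnt(B)=0$, so $\cnt(B)<\frac8\e$.

\smallskip\noindent\underline{Total costs.}
If $B$ protrudes from a recorded $U$ on both sides, then $\tasks(U)\wi\tasks(B)$. So each jump adds at most one new task to $A$, and $A$ has at most $J+\ceil{\frac6\e}+\ceil{\frac8\e}-1=\frac12R(\e)$ tasks. The space in an interval is determined by its count and the slots crossing its ends. Hence each jump, push, cut and listed task takes $O(\log n)$ time with the slot tree. There are $O(\log n)$ cuts, and the time bound follows.
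\end{proof}

\begin{rem}[Constants]
We check that $R(\e)\le R_0(\e)$ for all $\e>0$. For $\e\le2$, put $k=\frac2\e\ge1$. Using $(2k+3)\ln k\le4k\ln k+k-1$ and $\ln(1+\frac1k)\le\frac1k$, we get
\begin{align*}
R(\e)&<(2k+3)\ln(4k)+14k+4\le4k\ln k+17.8k+7.2,\\
R_0(\e)&\ge2k\ln(3.5k^2)+17k+6\ge4k\ln k+19.5k+6,
\end{align*}
and the second bound is the larger. For $\e\ge2$, note that $R$ is non-increasing, with $R(2)=20$, $R(2.5)=18$ and $R(3)=14$. Meanwhile $R_0$ decreases on $[2,3]$, with $R_0(2.5)>21$ and $R_0(3)>18$, and $R_0\ge14$ everywhere.
\end{rem}

\section{Open questions}

Firstly, Theorems~\ref{lower} and~\ref{main} place the worst case over all window lengths and feasible $\e$-slack insert states between $(1-o(1))\frac1\e\ln\frac1\e$ and $(4+o(1))\frac1\e\ln\frac1\e$ reallocations. What is the right constant?

Secondly, the lower bound lets the adversary choose the current solution. Lim et al.\ \cite{LGL} asked whether an allocator that controls the schedule from the start can do better, and our argument does not settle this.

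\end{document}
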